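\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Cascades of AI Correctors:\\ the Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In high dimension, one error of an Artificial Intelligence (AI) system can be removed by a linear corrector that leaves all correct responses intact. Many errors require a cascade of correctors. This paper determines how long the cascade must be. Consider $M\le e^n$ independent identically distributed points in $\R^n$ that satisfy the density form of the Smeared Absolute Continuity condition, and let each corrector consist of one linear functional and two thresholds. With high probability, \emph{every} set of $k$ errors can be corrected non-destructively by $O\bigl(1+k\ln(2M/k)/(n\ln(M/n))\bigr)$ correctors. This matches a counting bound that no data set can beat, and for a wide range of small error rates the leading constants agree. If $M$ is superpolynomial in $n$, independence is not needed. We also prove that cascades of correctors with one threshold cannot reach this bound. As consequences, a threshold network with $K$ hidden units shatters random samples of size of order $nK\ln K$, a logarithmic factor more than Baum's construction gives, and the replica prediction for the capacity of the fully connected committee machine fails for large $K$.
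\end{abstract}

\begin{IEEEkeywords}
error correction, cascade, stochastic separation, storage capacity, committee machine, blessing of dimensionality
\end{IEEEkeywords}

\section{Introduction}

Each generation of neural network theory returns to the same question: how much can be stored in a given number of adjustable weights? For one neuron, Cover \cite{Cover} found the answer, two bits per weight. For many neurons, counting allows the number of bits per weight to grow as the logarithm of their number \cite{Baum,MD}. Specially designed sets of inputs do realise this growth \cite{Sakurai,Maass}. For generic or random inputs, the construction of Baum \cite{Baum} and its successors for threshold or shallow networks \cite{Vershynin,Bubeck} give at most a bounded number of bits per weight. Logarithmic growth on random inputs was obtained by the replica method for the parity machine \cite{BHK}. For the committee machine, the same method gives only the square root of the logarithm \cite{Urbanczik}.

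The question takes a new form in the framework of Augmented AI proposed by Gorban, Grechuk and Tyukin \cite{GGT}. There, a legacy system is repaired by attaching \emph{correctors}, small classifiers that recognise the situations with errors and stay silent on the situations handled correctly. Stochastic separation theorems guarantee that a single error can be isolated from an exponentially large sample. They hold under a weak assumption on the data, Smeared Absolute Continuity (SmAC). Later work found optimal estimates for single points \cite{GGT21}, treated tuples of points \cite{Transfer}, and characterised the distributions with exponential one-point separability \cite{OneShot}.

For many errors, it is recommended in \cite{GGT} to group them and to build a cascade of correctors. The length of this cascade is the cost of the method, and these theorems do not determine it. There is a further difficulty: errors are selected by the legacy system, so they need not form a random subset of the data.

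Suppose that there are $k$ errors among $M$ points in $\R^n$. Baum's construction uses about $k/n$ correctors, and counting shows that about
\begin{equation}\label{eq:law}
\frac{k}{n}\cdot\frac{\ln(M/k)}{\ln(M/n)}
\end{equation}
are necessary. For exponentially large samples these two numbers can differ by a factor of order $n$. We prove the following.
\begin{itemize}
\item Under the density form of SmAC, the order \eqref{eq:law} is attained for all sets of errors simultaneously, by non-destructive correctors with two thresholds. If $M/k\to\infty$ more slowly than any power of $M/n$, then \eqref{eq:law} is the exact asymptotics (Theorems~\ref{th:one} and \ref{th:cascade}, Corollary~\ref{cor:law}).
\item For threshold networks with one hidden layer, a random sample is as easy to shatter as the best possible set of points, up to a constant factor. The fully connected committee machine stores more than was predicted (Corollaries~\ref{cor:net} and \ref{cor:committee}).
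\item The second threshold is essential. For rare errors, the shortest cascade of correctors with one threshold has length of order $k/n$, even if the correctors may override each other (Theorem~\ref{th:list}, Corollary~\ref{cor:list}).
\end{itemize}

The proofs use several known ideas. Thin slabs as building blocks come from \cite{Baum}. Adding one constraint at a time to a Gibbs measure is the cavity method for perceptrons \cite{Talagrand,NS}. Covering by repeated extraction, after a union bound over all subsets, follows Bollob\'as \cite{Bollobas}. The lower bound uses the sampling argument of Clarkson and Shor \cite{CS}. The main new step is to run a whole continuum of Gibbs measures at once, indexed by a small block of the weights. The average effect of a new point on this continuum is so well concentrated that it survives both the SmAC density factor and the adversarial choice of errors.

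\section{Correctors, Cascades, and the Counting Bound}

Let $\bx_1,\dots,\bx_M\in\R^n$ be the recorded situations, and let $A\subset\{1,\dots,M\}$ be the set of errors. Throughout, $n\ge2$, $M\ge 2n$, and
$$
t=\ln(M/n).
$$
We write $(\cdot,\cdot)$ for the inner product, $\mathbb B_n$ for the unit ball, and $V_n$ for its volume. Positive constants $c,C$ are absolute unless they carry a subscript.

\begin{definition}
A \emph{slab} is a set $\{\bx: b_1\le(w,\bx)\le b_2\}$. It is \emph{central} if $b_1=-b_2$. The \emph{cascade length} $L(A)$ is the least number of slabs whose union contains $\bx_i$ if and only if $i\in A$.
\end{definition}

Each slab is a corrector that computes one inner product. None of these correctors fires on a correct situation of the sample. Hence they can be attached in any order, and none of them destroys an existing skill.

\begin{proposition}\label{prop:count}
For any points $\bx_1,\dots,\bx_M$, at most $(8M/n)^{(n+1)L}$ sets $A$ satisfy $L(A)\le L$.
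\end{proposition}
\begin{proof}
After a slight enlargement, a slab has no sample point on its boundary. Its content is then determined by the signs of $2M$ linear forms in $(w,b_1,b_2)\in\R^{n+2}$. By \cite{Cover}, the number of sign vectors is at most
$2\sum_{i\le n+1}\binom{2M-1}{i}\le 2(2eM/(n+1))^{n+1}\le(8M/n)^{n+1}$.
\end{proof}

\begin{proposition}[Baum \cite{Baum}]\label{prop:baum}
If every $n$ of the points are linearly independent, then $L(A)\le\lceil |A|/(n-1)\rceil$, with central slabs.
\end{proposition}
\begin{proof}
Any group of at most $n-1$ points lies on a hyperplane through the origin that contains no other sample point. Thicken this hyperplane slightly.
\end{proof}

\begin{example}{(Twins)}
General position alone gives nothing better. Take $M/2$ points in general position and replace each of them by two very close points. No hyperplane separates more than $n$ of these pairs. If $A$ contains exactly one point from each of $k$ pairs, then $L(A)\ge k/(2n)$.
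\end{example}

\section{Mathematical foundations of optimal correction}

\subsection{Stochastic separation theorem for arbitrary sets of errors}

\begin{definition}
Let $0<r\le1$. Random points $\bx_1,\dots,\bx_M\in\mathbb B_n$ are \emph{$r$-smeared} if the conditional distribution of each of them, given all the others, has a density bounded by $1/(r^nV_n)$.
\end{definition}

We note that
\begin{itemize}
\item This is the sufficient condition for SmAC in \cite[Proposition 1]{GGT}, with the constant prefactor absorbed into $r$.
\item By averaging, the same bound holds conditionally on any subset of the other points.
\item The density need not be continuous, symmetric or log-concave.
\item Almost surely, any $n$ of the points are linearly independent and any $n+1$ are affinely independent.
\end{itemize}

\begin{example}
The equidistribution in a ball or in a rescaled cube, product distributions in a cube with bounded densities, and randomly perturbed data are $r$-smeared with $r$ independent of $n$ \cite[Examples 1--4]{GGT}. A standard Gaussian sample of size $M\le e^n$, divided by $3\sqrt n$, is $\frac1{10}$-smeared after conditioning on the event that it lies in $\mathbb B_n$. This event has probability at least $1-e^{-n}$.
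\end{example}

Fix $0<\varepsilon\le1/10$ and put $\Gamma=(200/r)^{25/\varepsilon}$. We use the following assumptions:
\begin{equation}\label{eq:assume}
n\,\Gamma^{28/\varepsilon}\le M\le e^n,\qquad\text{and either the points are i.i.d.\ or } M\ge n^{5/\varepsilon}.
\end{equation}

\begin{theorem}\label{th:one}
Let $\bx_1,\dots,\bx_M$ be $r$-smeared and let \eqref{eq:assume} hold. With probability at least $1-3e^{-n}$, the following is true for every set $A$ of size $a\ge M(n/M)^{\varepsilon/10}$. There is a central slab that contains no $\bx_i$ with $i\notin A$ and contains more than
$$
(1-8\varepsilon)\,\frac{n\ln(M/n)}{\ln(\Gamma M/a)}
$$
of the points $\bx_i$ with $i\in A$.
\end{theorem}

The proof occupies the next two subsections.

\subsection{The effect of one new point}

Put
$$
h=\Gamma^{-1/5},\qquad \delta=e^{-\varepsilon t/7},\qquad T=nt,\qquad
\omega=\frac{h^3T}{M}=h^3te^{-t},\qquad m=2\lfloor\varepsilon n/2\rfloor .
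$$
By \eqref{eq:assume}, $\Gamma\le e^{\varepsilon t/28}$ and $t\le n$. Also $t\le(80/\varepsilon)e^{\varepsilon t/80}\le\Gamma e^{\varepsilon t/80}$. These inequalities give
\begin{equation}\label{eq:num}
\begin{gathered}
h\le10^{-6}\varepsilon^3,\qquad \varepsilon n/2\le m\le\varepsilon n,\qquad e^{-n}\le\delta^2,\qquad\delta\le h^{20},\\
t\le e^{\varepsilon t/20}\le1/\delta,\qquad h^3e^{-n}\le\omega\le h .
\end{gathered}
\end{equation}
Since $2\sqrt h\le(r/200)^{2/\varepsilon}$, we also have
\begin{equation}\label{eq:beat}
(3/r)^n(2\sqrt h)^m\le(3/200)^n\le e^{-4n}.
\end{equation}

Let $\bz_i=\sqrt n\,\bx_i$, and let $\gamma$ be the standard Gaussian measure on $\R^n$. Split $\R^n$ into orthogonal subspaces $E_1$ and $E_2$ of dimensions $4m$ and $n-4m$. In the i.i.d.\ case, let $E_1$ be spanned by the $4m$ leading eigenvectors of $\EE\,\bz_1\bz_1^{\top}$. Otherwise any fixed splitting will do. Conditionally on any subset of the other points, $\bz=\bz_i$ satisfies
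\begin{equation}\label{eq:fresh}
\PP(\bz\in W)\le(3/r)^n\gamma(W)\ \text{ for all Borel } W,\qquad
\EE(v,\bz)^2\le\delta^{-2}\|v\|^2\ \text{ for all } v\in E_2 .
\end{equation}
The first inequality holds because $V_n\ge(2/\sqrt n)^n$ and the density of $\gamma$ is at least $(2\pi e)^{-n/2}$ on $\sqrt n\,\mathbb B_n$. For the second, in the i.i.d.\ case the trace of $\EE\,\bz_1\bz_1^{\top}$ is at most $n$, so its eigenvalues on $E_2$ are at most $n/(4m)\le1/\varepsilon\le\delta^{-2}$. If $M\ge n^{5/\varepsilon}$, then simply $\|\bz\|^2\le n\le\delta^{-2}$.

We search among the slabs
$$
S(u,v)=\{\bz:|(u+v,\bz)|\le\omega/2\},\qquad u\in E_1,\quad v\in E_2,\quad \|v\|\le\delta^4 .
$$
Let $\nu$ be the centred Gaussian measure on $E_1$ with covariance $I/(4m)$. Let $\mu$ be the uniform probability measure on the ball $\{v\in E_2:\|v\|\le\delta^4\}$. For each $u$, the distribution of $v$ will be adapted to the data, while the distribution of $u$ is never reweighted.

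\begin{definition}
An \emph{admissible family} is a Borel set $U\subset E_1$ together with probability measures $Q_u$, depending measurably on $u\in U$, such that $Q_u\le e^{(1-7\varepsilon)T}\mu$. For such a family, put
$$
G_u(\bz)=Q_u\{v:\bz\in S(u,v)\}.
$$
\end{definition}

Let $\psi(s)=h^{-1}\max\{0,1-|s|/h\}$. This probability density is bounded by $h^{-1}$ and has Lipschitz constant $h^{-2}$.

\begin{proposition}\label{prop:fresh}
Fix an admissible family, and let $\bz$ satisfy \eqref{eq:fresh}. Each of the inequalities
\begin{gather}
\nu\{u\in U:G_u(\bz)>\delta\}\le e^{-2n},\label{eq:a}\\
\left|\frac1\omega\int_UG_u(\bz)\,d\nu(u)-\int_U\!\int\psi\bigl((u+v,\bz)\bigr)\,dQ_u(v)\,d\nu(u)\right|\le\sqrt h\label{eq:b}
\end{gather}
fails with probability at most $e^{-2n}$. The inequality
\begin{equation}\label{eq:c}
\int_U\!\int|(v,\bz)|\,dQ_u(v)\,d\nu(u)\le h^3
\end{equation}
fails with probability at most $\delta^2/2$.
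\end{proposition}
\begin{proof}
Let $\bg$ have distribution $\gamma$. Its components $\bg'\in E_1$ and $\bg''\in E_2$ are independent.

\emph{Inequality \eqref{eq:a}.} Fix $u\in U$, and let $v_1,\dots,v_m$ be independent with distribution $Q_u$. Let $d_j$ be the distance from $v_j$ to the span of $v_1,\dots,v_{j-1}$. Given these vectors, $\bg'$, and the numbers $(v_l,\bg'')$ for $l<j$, the variable $(u+v_j,\bg)$ is Gaussian with variance $d_j^2$. Therefore
\begin{equation}\label{eq:mom}
\EE\,G_u(\bg)^m=\PP\bigl(\bg\in S(u,v_j)\text{ for all }j\bigr)\le\EE\prod_{j=1}^m\min\{1,\omega/d_j\}.
\end{equation}

Put $d=n-5m\ge n/2$. The distance $d_j$ is at least the length of the projection of $v_j$ onto a $d$-dimensional subspace of $E_2$ determined by the preceding vectors. Under $\mu$, this length is at most $s$ with probability at most
$$
\frac{V_dV_m}{V_{d+m}}\left(\frac{s}{\delta^4}\right)^d\le\left(\frac{2s}{\delta^4}\right)^d,
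$$
because $\mathbb B_d\times\mathbb B_m\subset\sqrt2\,\mathbb B_{d+m}$ and $m\le d$. For $s=\omega/\delta^2$, we have $2s/\delta^4\le e^{-t}\delta^{-7}=e^{-(1-\varepsilon)t}$. Admissibility now gives
$$
\PP(d_j\le\omega/\delta^2\mid v_1,\dots,v_{j-1})\le e^{(1-7\varepsilon)T-(1-\varepsilon)(1-5\varepsilon)T}\le e^{-\varepsilon T}\le\delta^2 .
$$
So each factor in \eqref{eq:mom} has conditional expectation at most $2\delta^2$, and Markov's inequality gives $\gamma\{G_u>\delta\}\le(2\delta)^m$. By \eqref{eq:beat} and \eqref{eq:fresh}, $\PP(G_u(\bz)>\delta)\le e^{-4n}$. Integrate over $u$ and apply Markov's inequality once more.

\emph{Inequality \eqref{eq:b}.} Let $f=\omega^{-1}\mathbf 1_{[-\omega/2,\omega/2]}-\psi$. The expression under the modulus is
$$
X(\bz)=\int_U\!\int f\bigl((u+v,\bz)\bigr)\,dQ_u(v)\,d\nu(u).
$$
The function $f$ is supported in $[-h,h]$, with $\int f=0$ and $\int|f|\le2$. Hence its Fourier transform satisfies $|\hat f(\xi)|\le2h|\xi|$. For linearly independent $u_1,\dots,u_m\in E_1$ and arbitrary real $s_1,\dots,s_m$, Fourier inversion gives
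$$
\Bigl|\EE\prod_{j=1}^mf\bigl((u_j,\bg')+s_j\bigr)\Bigr|
\le\Bigl(\frac h\pi\Bigr)^m\int_{\R^m}\prod_j|\xi_j|\,\exp\Bigl(-\frac12\Bigl\|\sum_j\xi_ju_j\Bigr\|^2\Bigr)d\xi .
$$
Expand $X(\bg)^m$ as an integral over $(u_1,v_1),\dots,(u_m,v_m)$, condition on $\bg''$, and apply this bound with $s_j=(v_j,\bg'')$. The right-hand side is non-negative and does not depend on the $v_j$. We may therefore integrate it over all $u_j\in E_1$ with respect to $\nu$.

For fixed $\xi$, the variable $\|\sum_j\xi_ju_j\|^2$ is then distributed as $\|\xi\|^2Y$, where $Y=\chi^2_{4m}/(4m)$. Since $\int_\R|s|e^{-s^2Y/2}ds=2/Y$,
$$
\EE X(\bg)^m\le\Bigl(\frac{2h}\pi\Bigr)^m\EE Y^{-m}
=\Bigl(\frac{2h}\pi\Bigr)^m\prod_{j=1}^m\frac{4m}{4m-2j}\le(2h)^m .
$$
The number $m$ is even, so $\gamma\{|X|>\sqrt h\}\le(2\sqrt h)^m$. It remains to apply \eqref{eq:beat} and \eqref{eq:fresh}.

\emph{Inequality \eqref{eq:c}.} By \eqref{eq:fresh} and $\|v\|\le\delta^4$, the left-hand side has expectation at most $\delta^3$. It exceeds $h^3$ with probability at most $\delta^3/h^3\le\delta^2/2$.
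\end{proof}

\subsection{Proof of the separation theorem}

For $J\subset\{1,\dots,M\}$, let $F_u(J)$ be the set of $v$ such that $S(u,v)$ contains no $\bz_i$ with $i\in J$. Put
$$
U(J)=\{u\in E_1:\mu(F_u(J))\ge e^{-\varepsilon T}\}.
$$

\begin{proof}[Proof of Theorem~\ref{th:one}]
\emph{Step 1: there are many empty slabs.} We claim that, with probability at least $1-2e^{-n}$,
\begin{equation}\label{eq:empty}
\nu(U(J))\ge1-5h^2/\varepsilon\qquad\text{for all } J .
\end{equation}
The set $U(J)$ decreases as $J$ grows, so it suffices to treat $J=\{1,\dots,M\}$.

Reveal the points in order. Write $F_u^i=F_u(\{1,\dots,i\})$ and $U_0=E_1$. At step $i$, use the family $Q_u=\mu(\cdot\mid F_u^{i-1})$, $u\in U_{i-1}$. Let $G_u^i$ be the corresponding value of $G_u(\bz_i)$, so that
$$
\mu(F_u^i)=(1-G_u^i)\,\mu(F_u^{i-1}).
$$
Let $U_i$ consist of those $u\in U_{i-1}$ for which $G_u^i\le\delta$ and $\mu(F_u^i)\ge e^{-\varepsilon T}$.

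The family at step $i$ is admissible and is determined by $\bz_1,\dots,\bz_{i-1}$. By Proposition~\ref{prop:fresh}, \eqref{eq:a} and \eqref{eq:b} hold at all steps with probability at least $1-2Me^{-2n}\ge1-2e^{-n}$. Assume that they do.

The vectors $u$ discarded because $G_u^i>\delta$ have total measure at most $Me^{-2n}\le e^{-n}\le h^2$. Since $-\ln(1-s)\le2s$ on $[0,1/2]$, every other discarded $u$ satisfies
$$
\sum_{i:\,u\in U_{i-1}}G_u^i>\varepsilon T/2 .
$$
By \eqref{eq:b} and $\psi\le1/h$, the $\nu$-integral of this sum is at most $2M\omega/h=2h^2T$. These vectors therefore have measure at most $4h^2/\varepsilon$. This proves \eqref{eq:empty}.

\emph{Step 2: reweighting in favour of errors.} Fix a deterministic set $A$ of size $a\ge Me^{-\varepsilon t/10}$, and let $A^c$ be its complement. Put
$$
\lambda=\frac{M}{ah^4},\qquad\kappa=\frac{(1-8\varepsilon)T}{\ln(1+\lambda)} .
$$
Then $\lambda\le e^{\varepsilon t/10+\varepsilon t/28}\le1/\delta$ and $1+\lambda\le\Gamma M/a$.

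Reveal first all the points with indices in $A^c$. This determines $U=U(A^c)$ and $F_u=F_u(A^c)$. Then reveal the points with indices in $A$ one at a time, and let $N_i(u,v)$ be the number of points in $S(u,v)$ among the first $i$ of them. For $u\in U$, define
$$
Z_i(u)=\int(1+\lambda)^{\min\{N_i(u,v),\kappa\}}\,\mu(dv\mid F_u),\qquad
Q_u^i(dv)=\frac{(1+\lambda)^{\min\{N_i(u,v),\kappa\}}}{Z_i(u)}\,\mu(dv\mid F_u).
$$
Since $Z_i(u)\ge1$, we have $Q_u^i\le(1+\lambda)^\kappa e^{\varepsilon T}\mu=e^{(1-7\varepsilon)T}\mu$. So all these families are admissible.

Call step $i$ \emph{good} if the $i$-th revealed point of $A$ satisfies \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} for the family $(Q_u^{i-1})_{u\in U}$. Given everything revealed earlier, a step is bad with probability at most $2e^{-2n}+\delta^2/2\le\delta^2$. The probability of at least $a/2$ bad steps is thus at most $(2\delta)^a$. Every permitted size satisfies $a\ge n$ and $\delta M/a\le h^4$. Summing over all permitted sets gives
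$$
\sum_a\binom Ma(2\delta)^a\le\sum_{a\ge n}(2eh^4)^a\le e^{-n}.
$$
Hence, with probability at least $1-3e^{-n}$, \eqref{eq:empty} holds and every permitted set $A$ has at least $a/2$ good steps. The rest of the argument is deterministic.

\emph{Step 3: the truncation must take effect.} Suppose that, for some permitted $A$, we have $N_a(u,v)\le\kappa$ for all $u\in U$ and $v\in F_u$. Then the truncation at $\kappa$ has no effect, and
$$
Z_i(u)=Z_{i-1}(u)\bigl(1+\lambda G_u(\bz)\bigr),
$$
where $\bz$ is the $i$-th point of $A$ and $G_u$ is defined by $Q_u^{i-1}$.

Under $\nu$, the variable $(u,\bz)$ is a centred Gaussian of variance at most $n/(4m)\le1/\varepsilon$. The function $\psi(s)$ decreases in $|s|$, so its expectation is smallest when the variance equals $1/\varepsilon$. In that case the Gaussian density on $[-1,1]$ is at least $\sqrt\varepsilon/5$. Thus $\int\psi((u,\bz))\,d\nu(u)\ge\sqrt\varepsilon/5$.

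At a good step, \eqref{eq:empty}, \eqref{eq:c} and the two bounds on $\psi$ give
$$
\int_U\!\int\psi\bigl((u+v,\bz)\bigr)\,dQ_u^{i-1}(v)\,d\nu(u)\ge\frac{\sqrt\varepsilon}5-\frac{5h}\varepsilon-h .
$$
By \eqref{eq:b}, \eqref{eq:a} and \eqref{eq:num},
$$
\frac1\omega\int_{\{u\in U:\,G_u(\bz)\le\delta\}}G_u(\bz)\,d\nu(u)
\ge\frac{\sqrt\varepsilon}5-\frac{5h}\varepsilon-h-\sqrt h-\frac{e^{-2n}}\omega\ge\frac{\sqrt\varepsilon}6 .
$$
On this domain of integration, $\lambda G_u\le1$, and so $\ln(1+\lambda G_u)\ge\lambda G_u/2$. Elsewhere, and at bad steps, the increments of $\ln Z_i(u)$ are non-negative. Since $Z_0=1$,
$$
\int_U\ln Z_a(u)\,d\nu(u)\ge\frac a2\cdot\frac\lambda2\cdot\frac{\omega\sqrt\varepsilon}6=\frac{\sqrt\varepsilon}{24h}\,T>T .
$$
But $\ln Z_a(u)\le\kappa\ln(1+\lambda)<T$ for every $u$, a contradiction. So some slab $S(u,v)$ avoids all the points of $A^c$ and contains more than $\kappa$ points of $A$.
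\end{proof}

\subsection{The length of the cascade}

\begin{theorem}\label{th:cascade}
Let $\bx_1,\dots,\bx_M$ be $r$-smeared and let \eqref{eq:assume} hold. With probability at least $1-3e^{-n}$, every set $A$ of size $k\ge M(n/M)^{\varepsilon/20}$ satisfies
\begin{equation}\label{eq:main}
L(A)\le1+\frac1{1-8\varepsilon}\cdot\frac{k\ln(21\,\Gamma M/k)}{n\ln(M/n)},
\end{equation}
and every smaller non-empty set satisfies $L(A)\le1+(40/\varepsilon)\,k\ln(M/k)/(n\ln(M/n))$. All the slabs can be taken central.
\end{theorem}
\begin{proof}
For the smaller sets, $\ln(M/k)>\varepsilon t/20$, and Proposition~\ref{prop:baum} suffices.

Otherwise, apply Theorem~\ref{th:one} repeatedly to the set of errors not yet covered, as long as its size $a$ is at least $k/t$. This is permitted because $t\le e^{\varepsilon t/20}$. Number the errors $k,k-1,\dots$ in the order in which they are covered, and share the unit cost of each slab equally among its errors. Error number $j$ is covered when $a\ge j$, so it pays at most $\ln(\Gamma M/j)/((1-8\varepsilon)nt)$. Moreover,
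$$
\sum_{j=1}^k\ln(\Gamma M/j)\le k\ln(e\Gamma M/k).
$$
Fewer than $k/t$ errors remain, and Proposition~\ref{prop:baum} covers them with at most $1+2k/(nt)$ slabs. Since $e^3<21$, \eqref{eq:main} follows.
\end{proof}

\begin{corollary}\label{cor:law}
Fix $r$, and let the sample be $r$-smeared with $2n\le M\le e^n$.
\begin{enumerate}
\item If the points are i.i.d., or if $M\ge n^{50}$, then with probability at least $1-3e^{-n}$, for all $1\le k\le M/2$,
$$
c\left(1+\frac{k\ln(M/k)}{n\ln(M/n)}\right)\le\max_{|A|=k}L(A)\le C_r\left(1+\frac{k\ln(M/k)}{n\ln(M/n)}\right).
$$
\item Let $M/k\to\infty$ and $\ln(M/k)=o(\ln(M/n))$. Suppose that the points are i.i.d., or that $\ln M/\ln n\to\infty$. Then, with probability tending to one,
$$
L(A)=(1+o(1))\,\frac{k\ln(M/k)}{n\ln(M/n)}
$$
both for the worst set $A$ of size $k$ and for all but a vanishing fraction of such sets.
\end{enumerate}
\end{corollary}
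\begin{proof}
The lower bounds follow from Proposition~\ref{prop:count} and $\binom Mk\ge(M/k)^k$. For the first upper bound, apply Theorem~\ref{th:cascade} with $\varepsilon=1/10$, or Proposition~\ref{prop:baum} if $M/n<\Gamma^{280}$. In the second part, $t\to\infty$ and $n\to\infty$. For each fixed $\varepsilon$, \eqref{eq:main} eventually applies, and $\ln(21\Gamma)=o(\ln(M/k))$. Now let $\varepsilon\to0$.
\end{proof}

In the second regime each weight carries $(1+o(1))\log_2(M/n)$ bits about the positions of the errors, whatever the distribution of the data. For an exponentially large sample and a fixed error rate, the first part shows that a corrector with $n+2$ parameters removes on average of the order of $n^2$ errors.

\section{Separation theorems for networks with one hidden layer}

\subsection{Threshold networks}

Consider networks with $K$ linear threshold units in the hidden layer and one linear threshold output unit. A sample is \emph{shattered} if every labelling of it by two classes is realised by such a network.

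\begin{corollary}\label{cor:net}
Let $2n\le M\le e^n$. An i.i.d.\ $r$-smeared sample is shattered, with probability at least $1-3e^{-n}$, by networks with
$$
K\le C_r\,\frac{M}{n\ln(M/n)}
$$
hidden units. No set of $M$ points in $\R^n$ is shattered with fewer than $cM/(n\ln(M/n))$ hidden units.
\end{corollary}
\begin{proof}
Cover the smaller class by slabs, using Corollary~\ref{cor:law}. The indicator of a slab is the difference of two threshold units. The output unit tests whether the sum of these indicators is positive.

Conversely, each hidden unit realises at most $(8M/n)^{n+1}$ dichotomies. Given the hidden layer, the output unit realises at most $2M^K\le2e^{nK}$ dichotomies \cite{Cover}. The total must be at least $2^M$.
\end{proof}

\subsection{The fully connected committee machine}

This machine has no adjustable thresholds and no adjustable output weights. For odd $K$, it computes
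\begin{equation}\label{eq:committee}
\bg\mapsto\sign\sum_{j=1}^K\sign(w_j,\bg).
\end{equation}
Its capacity is the largest number of random patterns per input dimension that it can store, as the dimension tends to infinity with $K$ fixed. The replica calculation \cite{Urbanczik} gives a capacity of order $K\sqrt{\ln K}$ for large $K$. The counting bound is of order $K\ln K$ \cite{MD}.

\begin{corollary}\label{cor:committee}
There is $c>0$ such that the following holds for every sufficiently large odd $K$. Let $\alpha=cK\ln K/\ln\ln K$ and $M=\lfloor\alpha n\rfloor$, and let $\bg_1,\dots,\bg_M$ be independent standard Gaussian vectors in $\R^{n+1}$. With probability tending to one as $n\to\infty$, every labelling $y_1,\dots,y_M\in\{-1,1\}$ is realised by \eqref{eq:committee}.
\end{corollary}
\begin{proof}
Write $\bg_i=(\xi_i,\bg_i')\in\R\times\R^n$ and $\tau=\ln\alpha$. Call $i$ \emph{small} if $|\xi_i|<1/\tau$, \emph{large} if $|\xi_i|>\tau$, and \emph{regular} otherwise. Let $\sigma_i$ be the point of $[1/\tau,\tau]$ nearest to $|\xi_i|$, and put
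$$
\bx_i=\frac{\bg_i'}{2\tau\sigma_i\sqrt n}.
$$
Condition on the event that $\|\bg_i'\|\le2\sqrt n$ for all $i$, whose probability tends to one. The points $\bx_i$ are then i.i.d.\ in $\mathbb B_n$. Since $V_n\le(2\pi e/n)^{n/2}$, their density is at most $2(2\tau^2)^n(n/2\pi)^{n/2}\le(7\tau^2)^n/V_n$.

For large $\alpha$, Theorem~\ref{th:cascade} applies with $\varepsilon=1/10$, $r=1/(7\tau^2)$ and $\Gamma=\tau^{O(1)}$. So, with probability tending to one, every subset of the $\bx_i$ is cut out by at most $L=\lceil C\alpha\ln\tau/\tau\rceil$ central slabs. By the law of large numbers, we may also assume that there are at most $M/\tau$ small indices and at most $n-1$ large ones.

To a slab $\{|(w,\bx)|\le b\}$ and a sign $s$, associate the pair of hidden units with weights $s(b',w)$ and $s(b',-w)$, where $b'=2\tau\sqrt n\,b$. Increase $b$ slightly to avoid ties. The joint vote of the pair on $\bg_i$ is $2s\sign\xi_i$ if $|(w,\bg_i')|<b'|\xi_i|$, and zero otherwise. For a regular index, the vote is non-zero exactly when $\bx_i$ lies in the slab. For a small index, it is zero whenever $\bx_i$ lies outside the slab.

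For each $s=\pm1$, cut out the set of regular indices with $y_i\sign\xi_i=s$, and use the associated pairs with sign $s$. The total vote now has sign $y_i$ at every regular index. It is zero at the small indices and has modulus at most $4L$ at the large ones.

As in Proposition~\ref{prop:baum}, for any group of at most $n-1$ indices with a common value of $y_i\sign\xi_i$, there is a pair that votes $2y_i$ on this group and zero elsewhere. Thus $O(\alpha/\tau)$ more pairs settle the small indices. The large indices form at most two groups, and $2L+1$ copies of one pair settle each group.

All total votes are now even and non-zero, and they have the correct signs. We have used $O(\alpha\ln\tau/\tau)$ units, which is less than $K$ if $c$ is small. Add one arbitrary unit, and then cancelling pairs, to reach exactly $K$.
\end{proof}

The order $K\sqrt{\ln K}$ is therefore incorrect for Gaussian patterns and unrestricted weights. The hidden units above come in almost opposite pairs. Such configurations are excluded by an ansatz in which all pairs of hidden units have the same overlap. The corollary says nothing about the tree committee machine, whose units have disjoint inputs.

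\section{Cascades of correctors with one threshold}

We now turn to the elementary correctors of \cite{GGT}, which fire on half-spaces. We allow them more freedom than before: a corrector may fire on correct situations and be overridden by another one.

A \emph{one-threshold cascade} of length $L$ consists of closed half-spaces $H_1,\dots,H_L$, in order of priority, and verdicts $c_1,\dots,c_L\in\{0,1\}$. A point receives the verdict $c_l$ of the first half-space that contains it, and the verdict $0$ if there is none. This is a linear decision list. Let $\ell(A)$ be the least length of a cascade that gives the verdict $1$ to $\bx_i$ exactly when $i\in A$.

For points in general position,
\begin{equation}\label{eq:peel}
\ell(A)\le2\lceil|A|/n\rceil .
\end{equation}
Indeed, take the hyperplane of a facet of the convex hull of the remaining errors. One corrector gives the verdict $0$ to the remaining points strictly beyond it, and the next gives the verdict $1$ to the $n$ errors on it. When at most $n$ errors remain, use a hyperplane that contains them and no other sample point.

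To show that little more is possible, we count the ways in which a small piece can be cut from a smeared cloud. We use the following volume estimate.

\begin{proposition}[\cite{BF,CP}]\label{prop:vol}
The convex hull of $N\ge2n$ points of $\mathbb B_n$ has volume at most $\bigl(C\ln(N/n)/n\bigr)^{n/2}V_n$.
\end{proposition}

A \emph{$j$-facet} of a finite set is an oriented hyperplane through $n$ of its points that has exactly $j$ points strictly on its positive side.

\begin{proposition}\label{prop:facets}
Let $2n\le M\le e^n$. Consider a Poisson process on $\mathbb B_n$ whose intensity $\varphi$ satisfies $\int\varphi\le M$ and $\varphi\le\varphi_*:=M/(r^nV_n)$. The expected number of its $j$-facets is at most
$$
\bigl(Cr^{-1}\sqrt t\,(1+j/n)\bigr)^n .
$$
\end{proposition}
\begin{proof}
Keep each point independently with probability $p=n/(n+j)$. A $j$-facet becomes a $0$-facet with probability $p^n(1-p)^j\ge(p/e)^n$. The thinned process satisfies the same hypotheses, so it suffices to treat $j=0$.

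For $H=\{\bx:(w,\bx)=b\}$ with $\|w\|=1$, let $H^+$ be the positive side and let $q(H)=\int_H\varphi$. Let $\Delta_H$ be the $(n-1)$-dimensional volume of the simplex spanned by $n$ independent points of $H$ with density $\varphi/q(H)$. Put
$$
I_s=\frac1n\int_{S^{n-1}}\int_{-1}^1\exp\Bigl(-\int_{H^+}\varphi\Bigr)\,q(H)^n\,\EE\Delta_H^s\;db\,dw,
$$
where $dw$ is the surface measure. By the Mecke formula and the affine Blaschke--Petkantschin formula \cite[Corollary 3.2.3 and Theorem 7.2.7]{SW}, $I_1$ is the expected number of $0$-facets and $I_2$ is their expected total area.

The hyperplanes with $q(H)\le1$ contribute at most $C$ to $I_1$, because $\Delta_H\le2^{n-1}/(n-1)!\le2$ and the area of $S^{n-1}$ is bounded uniformly in $n$.

If $q(H)>1$, the density on $H$ is at most $\varphi_*$, so its entropy is at least $-\ln\varphi_*$. Let $\Sigma_H$ be its covariance matrix within $H$. The Gaussian distribution maximises entropy for a given covariance, and hence $\det\Sigma_H\ge(2\pi e)^{-n}\varphi_*^{-2}$. Expanding the square of the determinant that gives the volume of a simplex, we obtain
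$$
\EE\Delta_H^2=\frac{n}{(n-1)!}\det\Sigma_H\ge\Delta_*^2,\qquad\text{where }\ \Delta_*=(2\pi en)^{-n/2}\varphi_*^{-1}.
$$
Therefore $\EE\Delta_H\le(\EE\Delta_H^2)^{1/2}\le\EE\Delta_H^2/\Delta_*$, and so $I_1\le C+I_2/\Delta_*$.

Let $P$ be the convex hull of the $N$ points of the process and the $2n$ vectors $\pm e_i$. The total area of the $0$-facets is at most the surface area of $P$. Since $P\supset n^{-1/2}\mathbb B_n$, this area is at most $n^{3/2}$ times the volume of $P$. We have $\ln((N+2n)/n)\le t+N/M$, and the Poisson moment generating function gives
$$
\EE(t+N/M)^{n/2}\le t^{n/2}\,\EE e^{nN/(2Mt)}\le(Ct)^{n/2}.
$$
By Proposition~\ref{prop:vol}, $I_2\le n^{3/2}(Ct/n)^{n/2}V_n$. Thus $I_1\le C+Mr^{-n}(Ct)^{n/2}$, and the claim follows from $M\le e^n$.
\end{proof}

\begin{theorem}\label{th:list}
Let $\bx_1,\dots,\bx_M$ be i.i.d.\ and $r$-smeared, with $2n\le M\le e^n$. For every $L\ge1$,
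\begin{equation}\label{eq:list}
\EE\,\#\{A:\ell(A)\le L\}\le\left(\frac Cr\sqrt{\ln\frac Mn}\,\Bigl(1+\frac M{nL}\Bigr)\right)^{nL}.
\end{equation}
\end{theorem}
\begin{proof}
We first encode a set $A$ realised by a cascade $H_1,\dots,H_L$. Let $R_0$ be the sample. Suppose that a subset $R_{l-1}$, disjoint from $H_1,\dots,H_{l-1}$, has been defined. If $|R_{l-1}|\le n$, stop.

Otherwise, consider the affine functions that are non-negative on $R_{l-1}\cap H_l$ and non-positive on $R_{l-1}\setminus H_l$. They form a non-zero pointed polyhedral cone. An extreme ray of this cone vanishes at $n$ points of $R_{l-1}$, so it defines a $j_l$-facet of $R_{l-1}$ for some $j_l$. The points of $R_{l-1}$ on its positive side lie in $H_l$ and have the verdict $c_l$. Let $R_l$ consist of the points of $R_{l-1}$ strictly on its negative side. They lie outside $H_l$.

We obtain a chain of $s\le L$ facets with $j_1+\dots+j_s\le M$. The set $A$ is determined by this chain and at most $(n+1)L+n$ bits. These bits record the verdicts $c_l$, the verdicts on the $n$ points of each facet, and the verdicts on the last $n$ or fewer points if the procedure stopped early. If it did not, all the points of $R_L$ have the verdict $0$.

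Now replace the sample by a Poisson process with intensity $M\rho$, where $\rho$ is the density of the data. The restrictions of this process to the two open sides of a fixed hyperplane are independent Poisson processes. Every restriction satisfies the hypotheses of Proposition~\ref{prop:facets}. Applying the Mecke formula to the first facet and using induction on $s$, we find that the expected number of chains with prescribed $j_1,\dots,j_s$ is at most
$$
\prod_{l=1}^s\bigl(Cr^{-1}\sqrt t\,(1+j_l/n)\bigr)^n\le\bigl(Cr^{-1}\sqrt t\,(1+M/(nL))\bigr)^{nL}.
$$
Here we padded the sequence with zeros and used the inequality between the arithmetic and geometric means.

There are at most $(M+2)^L$ sequences $(j_l)$. Conditioning on the process having exactly $M$ points returns us to the i.i.d.\ sample and costs a factor of at most $3\sqrt M$. Since $M\le e^n$, these factors and $2^{(n+1)L+n}$ are absorbed into $C^{nL}$.
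\end{proof}

\begin{corollary}\label{cor:list}
Under the conditions of Theorem~\ref{th:list}, let $r$ be fixed and $M/n\to\infty$. With probability tending to one, all but a vanishing fraction of the sets $A$ of size $k$ satisfy the following.
\begin{enumerate}
\item If $k/n\to\infty$ and $\ln(M/k)/\ln\ln(M/n)\to\infty$, then
$$
(1-o(1))\,k/n\le\ell(A)\le(2+o(1))\,k/n .
$$
\item If $k/M$ tends to a limit in $(0,1)$, then
$$
\ell(A)\ge(2-o(1))\,\frac{\ln\binom Mk}{n\ln\ln(M/n)} .
$$
\end{enumerate}
\end{corollary}
\begin{proof}
Fix $\eta\in(0,1)$. In the first case, take $L=\lfloor(1-\eta)k/n\rfloor$. In the second, take $L=\lfloor2(1-\eta)\ln\binom Mk/(n\ln t)\rfloor$. In both cases, the logarithm of the right-hand side of \eqref{eq:list} is at most $(1-\eta+o(1))\ln\binom Mk$. Apply Markov's inequality. The upper bound in the first part is \eqref{eq:peel}.
\end{proof}

At a fixed error rate, a weight in a one-threshold cascade thus carries at most $(\frac12+o(1))\log_2\ln(M/n)$ bits. With a second threshold it carries of the order of $\ln(M/n)$ bits. A half-space can take a small group of points only from the surface of the remaining cloud, and there are few such groups. A slab can take them from the interior.

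\section{Conclusion}

The density condition that guarantees the separation of one error also determines the cost of correcting all of them. For i.i.d.\ data, and for dependent data of superpolynomial size, non-destructive correctors with two thresholds attain the counting bound for every set of errors. No assumption about the legacy system is needed. General position is not sufficient for this, and neither are correctors with one threshold.

The results have limits. They concern the recorded sample and make no claim about generalisation. The slabs are thin, and the constants are large and have not been optimised. The proof establishes existence and does not give a fast or non-iterative learning rule. The leading constant is determined only when the error rate tends to zero more slowly than any power of $n/M$; at other rates we obtain the order of magnitude. For one-threshold cascades, a factor of two remains open for rare errors, and the lower bound at a fixed error rate is not matched here.

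The main remaining question is algorithmic: can a polynomial-time method remove an unbounded number of errors per weight?

\end{document}
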